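\documentclass[12pt]{article}
\usepackage[margin=23mm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{mathptmx}
\newtheorem{prop}{Proposition}
\newcommand{\EA}{\mathrm{EA}}
\newcommand{\PA}{\mathrm{PA}}
\newcommand{\BA}{\mathrm{S}^1_2}
\newcommand{\Con}{\mathrm{Con}}

\begin{document}

\title{Random Axioms Are Useful Infinitely Often}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

A long string obtained by coin tossing is very likely to be incompressible, so we risk almost nothing by adopting its incompressibility as an axiom. Shen~\cite{shen} showed that such an axiom has almost no chance of proving a new statement chosen in advance. Here we choose in advance an infinite computable list of finitary statements (propositional tautologies, for example) and look at the lengths of their proofs. It turns out that weak arithmetic with \emph{any one} sufficiently strong incompressibility axiom proves infinitely many statements of the list as efficiently, up to a polynomial, as a given consistent theory does (Proposition~\ref{transfer}). So whenever some true axiom shortens the proofs of such statements superpolynomially, a random one does too. The same method shows that a finite version of Chaitin's theorem, conjectured by Monroe, is equivalent to the nonexistence of optimal propositional proof systems (Proposition~\ref{equivalence}). The gain is asymptotic, and the required strength of the axiom depends on the theory and on the list. We assume that complexity is defined by a provably optimal programming language; the usual ones have this property.

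\section{Incompressibility axioms}

Fix an optimal programming language and let $C(x)$ be the Kolmogorov complexity of a binary string $x$, that is, the length of its shortest program. By an \emph{incompressibility axiom of level $k$} we mean a sentence ``$C(x)>k$'', where $x$ is a specific string. By Chaitin's theorem~\cite{chaitin}, a sound effective theory proves no such sentence of high level. Yet true ones are easy to get: for a uniformly random string $x$ of length $m$, the sentence $C(x)\ge m-d$ is false with probability less than $2^{-d}$.

Some of these axioms are very strong. If $x$ is the \emph{first} incompressible string of length $m$, then $C(x)\ge m$ implies, over Peano arithmetic $\PA$, all true universal statements of complexity at most $m-O(1)$ \cite[Theorem~7]{brstv}. But a coin is unlikely to give us this string. The conservation theorem of~\cite{shen} says that a fixed unprovable statement follows from the random axiom $C(x)\ge m-d$ with probability at most $2^{-d}$. In particular, a typical axiom does not prove the consistency of $\PA$.

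\section{Which axioms shorten proofs?}

An axiom may be valuable because it makes proofs shorter. In a weak sense every unprovable axiom does so~\cite{em}, but the theorems that benefit are built from the axiom itself. For finitary statements, unprovability is not enough. Let $\Con_T(n)$ say that a theory $T$ has no proof of contradiction of length at most $n$. There are true unprovable sentences $F$ for which the original theory $S$ already has proofs of $\Con_{S+F}(n)$ of length polynomial in $n$; examples are due to Hrube\v s (see~\cite{pudlak17}) and to Freund and Pakhomov~\cite{fp}. Such an axiom shortens the proofs of tautologies at most polynomially.

Randomness was shown to shorten proofs, unless NP${}={}$PSPACE, in~\cite{shen,brstv}. The axioms used there imitate an interactive protocol. They are designed and sampled anew for each theorem, and they are not incompressibility axioms. So we ask: \emph{if a single incompressibility axiom is sampled once and for all, does it help with statements that were selected before the coin was tossed?}

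Monroe~\cite{monroe22,monroe26a,monroe26b} conjectured that it does. His \emph{Strong Kolmogorov Hardness} statement says that $S$ has no polynomial-size proofs of $\Con_{S+I}(n)$ if $I$ is a true axiom $C(x)\ge |x|-d\log|x|$ and $x$ is long enough. He derives it from a stronger conjecture, called Kolmogorov Blindness. An obvious necessary condition is that $\Con_T(n)$ be hard for $S$ for \emph{some} consistent $T$. By a theorem of Kraj\'\i\v cek and Pudl\'ak~\cite{kp}, this condition holds for all sound $S$ exactly when there is no optimal propositional proof system. Under this condition Monroe proved the analogous hardness for axioms that give exact busy beaver values \cite[Theorem~3.10]{monroe26a}. Those axioms prove the consistency of $T$ outright, which is just what a random axiom fails to do.

Our answers, for axioms of sufficiently high level, are as follows.

\begin{itemize}
\item Every such axiom proves a given true universal statement on a polynomial-time decidable set that contains infinitely many long intervals (Proposition~\ref{share}).
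\item Therefore it matches a given proof system on infinitely many members of a given computable list of finitary statements. For the statements $\Con_T(n)$ this is an unconditional exponential speed-up over $T$. In general, random axioms give a superpolynomial speed-up on a family of finitary statements if and only if any sound method does (Propositions~\ref{transfer} and~\ref{dichotomy}).
\item The obvious necessary condition for Strong Kolmogorov Hardness is sufficient (Propositions~\ref{finite} and~\ref{equivalence}).
\item ``Infinitely many'' cannot be replaced by ``all'': on a list that is hard without the axiom, the chance that a given late member gets a short proof is about the risk we accept (Proposition~\ref{price}).
\end{itemize}

We do not decide whether optimal propositional proof systems exist, and we do not prove Kolmogorov Blindness, which asks for exponential lower bounds at \emph{all} large lengths.

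\section{Theories and proof lengths}

We use two finitely axiomatized fragments of $\PA$: the theory $\BA$ of polynomial-time reasoning~\cite{buss}, and elementary arithmetic $\EA$, which is $\BA$ together with the axiom that $2^n$ exists for every $n$. A \emph{theory} has a polynomial-time decidable set of axioms and contains $\EA$; in Section~\ref{sec-finite} it need only contain $\BA$. (Set theory is included, with arithmetic defined as usual.) A theory is \emph{sound} if its arithmetical theorems are true.

Numerals are binary, and $|n|$ is the binary length of $n$. Proofs are written in a Hilbert-style calculus, and $\ell_S(F)$ is the minimal number of bits in an $S$-proof of $F$. Polynomials have nonnegative coefficients. We need the following standard facts~\cite{buss,pudlak98}.

\begin{itemize}
\item[(L1)] Substituting numerals into a fixed theorem, applying the deduction theorem, and combining a fixed number of proofs by logical rules increase the length at most polynomially.
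\item[(L2)] For a fixed polynomial-time algorithm, a true statement ``the output on this input is such and such'' has an $\BA$-proof of polynomial length.
\end{itemize}
The constructions behind (L1) and (L2) take polynomial time, and $\BA$ proves that they are correct.

A predicate is \emph{elementary} if it is given by a program with a clock that is a tower of exponentials of fixed height. By finitary statements we mean instances of such a predicate. The predicates ``$w$ is a tautology'', ``$w$ is a true quantified Boolean formula'' and $\Con_T(n)$ are elementary. The theory $\EA$ proves the true instances of an elementary predicate, refutes the false ones, and proves the least number principle for it.

The sentence $C(x)>k$ is written as a universal statement: no computation of a program of length at most $k$ ends with output $x$. As in~\cite{brstv}, we need the optimality of the language to be provable. We assume throughout that for every algorithm $D$ there is a constant $b$ such that
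\begin{equation}\label{optimal}
\EA\vdash\ \forall y\,\forall x\ \bigl(D(y)=x\ \rightarrow\ C(x)\le |y|+b\bigr).
\end{equation}
This holds for the usual construction, in which a program consists of a self-delimiting code of $D$ followed by $y$.

\section{A share of every universal statement}

Suppose that $P(n)$ is true for all $n$, but our theory cannot exclude counterexamples. It does know that the \emph{least} counterexample would have a short description. We shall label the integers by strings in such a way that, provably, the least counterexample determines the labels of all counterexamples up to one bit. Then an integer with a complex label cannot be a counterexample. At the same time every string will in fact be used as a label on very long intervals.

\begin{prop}[sharing]\label{share}
Let $P$ be an elementary predicate that is true for all $n$, and let $g$ be a total computable function with $g(a)\ge a$. There are a constant $c$ and a polynomial-time algorithm $\lambda$ that maps integers to strings, such that
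\begin{itemize}
\item[\textup{(a)}] for every string $x$ there are infinitely many $a$ such that $\lambda(n)=x$ for all $n\in[a,g(a)]$;
\item[\textup{(b)}] $\EA$ proves $\ \forall n\ \bigl(C(\lambda(n))>c\rightarrow P(n)\bigr)$.
\end{itemize}
\end{prop}

Thus the axiom $C(x)>c$ proves $P(n)$ for all $n$ labeled by $x$. Note that $g$ need not be provably total.

Consider a machine $M$ without input that has access to the current time and works in stages $0,1,2,\ldots$ A stage that begins at moment $t$ consists of two actions.
\begin{enumerate}
\item Evaluate $P(z)$ for all $z$ with $|z|<t$. If some value is false, stay in this stage forever.
\item Compute $g(2^t)$ and wait until the moment $|g(2^t)|$ has passed.
\end{enumerate}
After that the next stage begins. Let $s(n)$ be the number of the stage in which $M$ is at moment $|n|$. The function $s$ is computable in polynomial time, and $\EA$ proves that it is nondecreasing.

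Since $P$ is true and $g$ is total, every stage ends. If stage $j$ begins at moment $t$ and $a=2^t$, then every $n\in[a,g(a)]$ satisfies $t<|n|\le|g(a)|$, so $s(n)=j$. Fix a polynomial-time computable sequence $x_0,x_1,\ldots$ in which every string occurs infinitely often, and put $\lambda(n)=x_{s(n)}$. This gives~(a).

Now we reason in $\EA$, where we do not know that all stages end. We claim:
\begin{equation}\label{freeze}
\text{if $\lnot P(n)$ and $z$ is the least counterexample to $P$, then $s(n)\in\{s(z),\,s(z)+1\}$.}
\end{equation}
Indeed, $z\le n$, so $s(z)\le s(n)$. If stage $s(z)+1$ has begun by moment $|n|$, it began at some moment $t>|z|$. To finish that stage, $M$ would have to evaluate $P(z)$ and find it true. So the stage is not finished, and $s(n)\le s(z)+1$. This argument refers only to the first $|n|$ steps of $M$.

Let $D$ be the algorithm that, given a bit $e$, searches for the least counterexample $z$ and outputs $x_{s(z)+e}$. (In reality it never terminates.) Take $b$ from~\eqref{optimal} and let $c=b+1$. Still in $\EA$, assume $\lnot P(n)$. The least counterexample exists, and the search finds it in time bounded by an elementary function of $n$. By~\eqref{freeze}, one of the two outputs $D(0)$, $D(1)$ equals $\lambda(n)$. Hence $C(\lambda(n))\le c$, which proves~(b). (End of proof.)

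\section{Random axioms against all others}

Let $A(w)$ be an elementary predicate on strings. A \emph{proof system} for $A$ is a polynomial-time predicate $V(\pi,w)$ that implies $A(w)$ (compare~\cite{cr}). The implication must be true but need not be provable in any particular theory. Let $\ell_V(w)$ be the minimum of $|\pi|+|w|$ over all $\pi$ with $V(\pi,w)$. The system is \emph{complete} if $\ell_V(w)$ is finite whenever $A(w)$ is true. Every consistent theory $S$ is a complete proof system for $A$, and the corresponding length agrees with $\ell_S(A(w))$ up to a constant factor.

\begin{prop}[transfer]\label{transfer}
Let $V$ be a proof system for an elementary predicate $A$, and let $w_1,w_2,\ldots$ be a computable sequence of distinct strings that have $V$-proofs. There are a constant $c$ and a polynomial $p$ such that for every incompressibility axiom $I$ of level at least $c$ the inequality
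$$\ell_{\EA+I}(A(w_i))\le p(\ell_V(w_i))$$
holds for infinitely many $i$. Moreover, the set of these $i$ has upper density $1$.
\end{prop}

Let $P(n)$ say that $V(\pi,w)$ implies $A(w)$ whenever $|\pi|+|w|\le n$. This predicate is elementary and always true. Let $g(a)$ be the maximum of $a$ and the numbers $\ell_V(w_i)$ for $i\le a2^a$. This function is computable, since all $w_i$ have proofs. Take $c$ and $\lambda$ from Proposition~\ref{share}, and let $I$ be the axiom $C(x)>k$, where $k\ge c$.

Suppose that $n=\ell_V(w)$ has label $x$, and let $\pi$ be a shortest $V$-proof of $w$. By (L2) the statements $\lambda(n)=x$, $V(\pi,w)$ and $|\pi|+|w|\le n$ have proofs of polynomial length. From the first of them, the axiom $I$ and the fixed theorem~(b) we get $P(n)$. The other two then give $A(w)$. The whole proof has length at most $p_0(n+|I|)$, where $|I|$ is the length of the axiom and the polynomial $p_0$ does not depend on $I$ or $w$. Put $p(n)=p_0(2n)$.

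Now take any $a\ge|I|$ such that the interval $[a,g(a)]$ has label $x$. Fewer than $2^a$ strings $w$ have $\ell_V(w)<a$. So for all $i\le a2^a$, except for a fraction less than $1/a$, the number $\ell_V(w_i)$ belongs to this interval, and the required inequality holds. There are arbitrarily large $a$ of this kind. (End of proof.)

\textbf{Example}. Let $T$ be a consistent theory. Friedman and Pudl\'ak showed that for some $\varepsilon>0$ and all large $n$, every $T$-proof of $\Con_T(n)$ has length at least $n^\varepsilon$ (see~\cite{pudlak86,pudlak17}). All the statements $\Con_T(n)$ are true, so the predicate that accepts everything is a proof system for them. By Proposition~\ref{transfer}, if $I$ has high level, then $\EA+I$ proves $\Con_T(n)$ in length $(\log n)^{O(1)}$ for a set of $n$ of upper density~$1$. On these statements elementary arithmetic with one random axiom is exponentially more efficient than $T$ itself, even if $T$ is set theory with large cardinals. Taking $T=\EA+I$ for a true $I$, we also see that no single level suffices for all $T$.

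\medskip
We say that $Q$ \emph{simulates} $V$ if $\ell_Q(w)\le p(\ell_V(w))$ for some polynomial $p$ and all $w$ for which $A(w)$ is true and has a $V$-proof. We use the same word for theories, even inconsistent ones. A proof system is \emph{optimal} for $A$ if it simulates all proof systems for $A$.

\begin{prop}[dichotomy]\label{dichotomy}
Let $Q$ be a complete proof system for an elementary predicate $A$. Either $Q$ is optimal, or there is a constant $c$ such that $Q$ does not simulate $\EA+I$ for any incompressibility axiom $I$ of level at least $c$. In particular, for a sound theory $S$ the following are equivalent:
\begin{itemize}
\item[\textup{(i)}] $S$ is not optimal for $A$;
\item[\textup{(ii)}] for some true sentence $F$, the theory $S$ does not simulate $S+F$ on $A$;
\item[\textup{(iii)}] for every true incompressibility axiom $I$ of sufficiently high level, $S$ does not simulate $S+I$ on $A$.
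\end{itemize}
\end{prop}

Assume that $Q$ does not simulate $V$. Then for every $i$ there are infinitely many $w$ with $V$-proofs such that $\ell_Q(w)>\ell_V(w)^i$. Otherwise, since $Q$ is complete, the finitely many exceptions could be covered by adding a constant to the polynomial. Once some $V$-proof of $w$ is known, this inequality can be checked by exhaustive search. So there is a computable sequence of distinct strings with $V$-proofs such that
\begin{equation}\label{gap}
\ell_Q(w_i)>\ell_V(w_i)^i\qquad\text{for all }i.
\end{equation}
As the strings are distinct, $\ell_V(w_i)\to\infty$. Proposition~\ref{transfer}, applied to this sequence, gives the first claim and the implication (i)$\Rightarrow$(iii). True axioms of all levels exist, so (iii) implies (ii). Finally, (ii) implies (i) because $S+F$ is a proof system for $A$. (End of proof.)

\textbf{Remark}. We do not claim that $c$ can be computed from $Q$. (The related question, whether the nonexistence of optimal systems yields a computable way of improving each system, is studied in~\cite{khaniki,egidy}.) But there is no need to know $c$. For each $k\ge k_0$, sample a string of length $2k$ and write down the axiom that its complexity exceeds $k$. With probability at least $1-2^{2-k_0}$ all these axioms are true, and for every non-optimal complete $Q$ all but finitely many of them do the job.

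\section{Chaitin's theorem in the finite domain}\label{sec-finite}

Over $\EA$, the consistency of $S+I$ implies the universal statement $I$. So Chaitin's theorem prevents a sound theory from proving this consistency when $I$ has high level. The finite version says that even the fragments $\Con_{S+I}(n)$ have no short proofs. In this section theories need only contain $\BA$, and $\Con_T(n)$ is the formula saying that every $\pi$ with $|\pi|\le n$ fails the polynomial-time test for being a $T$-proof of contradiction. We call $T$ \emph{hard for $S$} if $\ell_S(\Con_T(n))$ is not bounded by a polynomial in $n$.

\begin{prop}[finite Chaitin theorem]\label{finite}
Assume that some consistent theory $T$ is hard for $S$. Then there is a constant $c$ such that for every incompressibility axiom $I$ of level at least $c$, every theory $W$ that contains $\BA+I$ is hard for $S$. In particular, $S+I$ is hard for $S$.
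\end{prop}

Each statement $\Con_T(n)$ has an $S$-proof by exhaustive search. As in the previous section, we can compute integers $n_0<n_1<\ldots$ such that $\ell_S(\Con_T(n_a))>n_a^{\,a}$ for all $a$. Apply Proposition~\ref{share} to $P(n)=\Con_T(n)$ and $g(a)=n_a$. Let $I$ be the axiom $C(x)>k$, where $k\ge c$. Then $\lambda(n_a)=x$ for infinitely many $a$.

The theory $W$ may lack exponentiation, so we first remove it by a standard method~\cite{wp,hp}. Let $\exp_h(n)$ be the result of applying the function $y\mapsto 2^y$ to $n$ repeatedly, $h$ times. We claim that for some $h$
\begin{equation}\label{noexp}
\BA\vdash\ \forall n\ \bigl(\,\exp_h(n)\text{ exists}\ \land\ C(\lambda(n))>c\ \rightarrow\ \Con_T(n)\bigr).
\end{equation}
If not, compactness gives a model of $\BA$ with an element $n$ such that $\exp_h(n)$ exists for all standard $h$, the statement $C(\lambda(n))>c$ holds, and $\Con_T(n)$ fails. The elements bounded by some $\exp_h(n)$ form an initial segment, which is a model of $\EA$. Bounded formulas have the same meaning in the segment and in the whole model. The segment contains $n$, $\lambda(n)$ and the proof of contradiction of length at most $n$. The statement $C(\lambda(n))>c$ is universal, so it remains true in the segment. This contradicts Proposition~\ref{share}(b).

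By Solovay's shortening of cuts (see~\cite{hp,pudlak98}), for this $h$ there is a formula $J$ such that $\BA$ proves
$$J(0),\qquad \forall y\,\bigl(J(y)\rightarrow J(2y)\land J(2y+1)\bigr),\qquad \forall y\,\bigl(J(y)\rightarrow\exp_h(y)\text{ exists}\bigr).$$
Following the binary digits of a given $n$, we get a proof that $\exp_h(n)$ exists, of length polynomial in $|n|$. If $\lambda(n)=x$, we combine it with~\eqref{noexp}, (L2) and $I$, and obtain a $W$-proof $\rho_n$ of $\Con_T(n)$ of length polynomial in $|n|$. For large $n$ we have $|\rho_n|\le n$.

Next, for a suitable polynomial $q$, the theory $\BA$ proves the following statement about all $n$ and $\rho$:
\begin{quote}
if $\rho$ is a $W$-proof of the sentence $\Con_T(n)$, $|\rho|\le n$, and $\Con_W(q(n))$ holds, then $\Con_T(n)$ holds.
\end{quote}
Indeed, let $\pi$ be a $T$-proof of contradiction with $|\pi|\le n$. The formalized version of (L2) turns $\pi$ into a $W$-proof of $\lnot\Con_T(n)$. Together with $\rho$ it gives a contradiction in $W$ of length polynomial in $|\pi|+|\rho|+|n|$, hence in $n$.

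Substitute $n$ and $\rho_n$ into this fixed theorem, and verify its first two assumptions using (L2). We conclude that for some polynomial $p$ and all large $n$ with $\lambda(n)=x$,
\begin{equation}\label{reduction}
\ell_S(\Con_T(n))\le p\bigl(n+\ell_S(\Con_W(q(n)))\bigr).
\end{equation}
This holds for infinitely many $n=n_a$, where the left side exceeds $n^a$. So $\ell_S(\Con_W(q(n)))$ is not polynomially bounded. (End of proof.)

\textbf{Remark}. Larger lower bounds are transferred as well. If $\ell_S(\Con_T(n))>2^{n^\alpha}$ for some rational $\alpha>0$ and infinitely many $n$, choose the $n_a$ among these $n$. Then~\eqref{reduction} gives $\ell_S(\Con_W(n))>2^{n^\beta}$ for some $\beta>0$ and infinitely many $n$.

\medskip
A \emph{propositional proof system} is a complete proof system for tautologies. We use the theorem of Kraj\'\i\v cek and Pudl\'ak \cite[Theorem~2.1]{kp} in the following form (see also \cite[Section~3.1]{monroe26b}). If there is no optimal propositional proof system, then for every consistent theory $S$ some consistent theory is hard for $S$. If there is one, then for some sound $S$ no consistent theory is hard for $S$.

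Let $W_x$ be $\BA$ with the axiom $C(x)>\lfloor|x|/2\rfloor$, and let $\tau_{x,n}$ be the usual propositional encoding of $\Con_{W_x}(n)$. This formula is computable in time polynomial in $|x|+n$. If $C(x)>|x|/2$, it is a tautology for every $n$.

\begin{prop}\label{equivalence}
The following statements are equivalent.
\begin{itemize}
\item[\textup{(i)}] There is no optimal propositional proof system.
\item[\textup{(ii)}] For every sound theory $S$ and every true incompressibility axiom $I$ of sufficiently high level, $S+I$ is hard for $S$.
\item[\textup{(iii)}] For every propositional proof system $Q$ and every sufficiently long $x$ with $C(x)>|x|/2$, the tautologies $\tau_{x,1},\tau_{x,2},\ldots$ do not have $Q$-proofs of polynomially bounded length.
\end{itemize}
\end{prop}

The quoted theorem and Proposition~\ref{finite} show that (i) and (ii) are equivalent. To derive (iii) from (i), let $S$ be $\EA$ with the true axiom that all formulas having $Q$-proofs are tautologies. A $Q$-proof of $\tau_{x,n}$ gives an $S$-proof of $\Con_{W_x}(n)$ that is at most polynomially longer: check the $Q$-proof, apply the axiom, and decode~\cite{kp}. By Proposition~\ref{finite}, $W_x$ is hard for $S$ when $x$ is long. Conversely, if $C(x)>|x|/2$, there is a proof system that accepts $1^n$ as a proof of $\tau_{x,n}$. An optimal system would simulate it, contrary to~(iii). (End of proof.)

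Statement (ii) includes Monroe's axioms $C(x)\ge|x|-d\log|x|$, and these axioms alone suffice for the converse. So Strong Kolmogorov Hardness for all sound theories is equivalent to~(i).

Statement (iii) says that hard sequences of tautologies can be \emph{sampled}, with no information about $Q$ except a large enough length for $x$. The coin is essential here. Suppose that a deterministic algorithm lists polynomial-time generators of tautologies. Consider a proof system that accepts, as a proof of a formula, a run of this algorithm followed by a run of a listed generator that produces the formula. In this one system all the listed sequences have polynomial-size proofs.

\section{What do we get for the risk?}

Let us compare these results with the conservation theorem. Fix integers $m>d\ge 1$, and for a string $x$ of length $m$ let $I_x$ be the axiom $C(x)\ge m-d$. The risk we accept is $2^{-d}$. Let $S$ be a sound theory that is not optimal for $A$. Take $V$ and a computable sequence $w_i$ satisfying~\eqref{gap} for $Q=S$. Given a polynomial $p$, we say that $x$ \emph{serves} $i$ if
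$$\ell_{S+I_x}(A(w_i))\le p(\ell_V(w_i)).$$

\begin{prop}[price]\label{price}
Let $x$ be a uniformly random string of length $m$.
\begin{itemize}
\item[\textup{(a)}] For all $p$, $m$ and $d$, every sufficiently large $i$ is served with probability less than $2^{-d}$.
\item[\textup{(b)}] There are a polynomial $p$ and a constant $b$ such that for all $d$ and all $m\ge 3d+b$, every sufficiently large $i$ is served with probability at least $2^{-d-b}/d^2$.
\end{itemize}
\end{prop}

Part (a) is the disjunction argument of~\cite{shen}. Let $B$ be a set of $2^{m-d}$ strings of length $m$. There are fewer than $2^{m-d}$ programs of length less than $m-d$, so $S$ proves $\bigvee_{x\in B}I_x$. If all strings in $B$ serve $i$, then (L1) gives an $S$-proof of $A(w_i)$ of length polynomial in $\ell_V(w_i)$. There are finitely many sets $B$, so the polynomial does not depend on $i$. For large $i$ this contradicts~\eqref{gap}.

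For (b), take the predicate $P$ from the proof of Proposition~\ref{transfer} and the corresponding stage function $s$. Now we let the stage determine only the last bits of $x$. Consider the algorithm whose input consists of a self-delimiting code of an integer $r$, a bit $e$ and a string $y$. It finds the least counterexample $z$ to $P$ and outputs $y$ followed by the $r$-bit notation for $(s(z)+e)\bmod 2^r$. By~\eqref{optimal} and~\eqref{freeze}, there is a constant $b_0$ for which $\EA$ proves: if $\lnot P(n)$ and the last $r$ bits of $x$ represent $s(n)\bmod 2^r$, then
$$C(x)\le |x|-r+2|r|+b_0.$$
Put $r=d+2|d|+b_1$, where the constant $b_1$ satisfies $b_1>2|b_1+3|+b_0$. Since $r\le(b_1+3)d$, we have $|r|\le|d|+|b_1+3|$, and the bound is less than $|x|-d$. Let $b=b_1+2$; then $r\le m$.

So $I_x$ implies $P(n)$ whenever $x$ ends with the right $r$ bits. As in Proposition~\ref{transfer}, for $n=\ell_V(w_i)$ we get a proof of $A(w_i)$ of length bounded by a fixed polynomial in $n+m$, and $n\ge m$ for large $i$. The probability of the right ending is $2^{-r}\ge 2^{-d-b}/d^2$. (End of proof.)

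By (a), the theory $S+I_x$ simulates $V$ with probability less than $2^{-d}$. Every axiom of high level gets an infinite part of the list, but a typical axiom does not get all of it. Different axioms typically get different parts:

\begin{prop}[incomparability]\label{incomparable}
Let $S$ be a sound theory that is not optimal for an elementary predicate $A$, and let $m-d$ be large enough. If $x$ and $y$ are independent uniformly random strings of length $m$, then with probability greater than $1-2^{1-d}$ both $I_x$ and $I_y$ are true and neither of the theories $S+I_x$, $S+I_y$ simulates the other on $A$.
\end{prop}

Fix $x$. By Proposition~\ref{transfer}, for a suitable polynomial it serves infinitely many $i$. If $S+I_y$ simulates $S+I_x$, then $y$ serves all these $i$ for a larger polynomial. One polynomial works for all such $y$, as they are finitely many. By Proposition~\ref{price}(a), their fraction is less than $2^{-d}$. The same holds with $x$ and $y$ exchanged. Finally, a false incompressibility axiom is refutable in $S$, and an inconsistent theory simulates everything, so the cases where an axiom is false have already been counted. (End of proof.)

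\section{New theorems}

Proposition~\ref{share} also gives new theorems of a prescribed kind. This does not contradict conservation, because the theorem we get depends on the string.

A \emph{total search problem} is a polynomial-time relation $R(u,v)$, with $|v|$ polynomially bounded in $|u|$, such that every instance $u$ has a solution $v$. A \emph{reduction} of $R$ to $R_0$ is a pair of polynomial-time functions $f,h$ such that $R_0(f(u),v)$ implies $R(u,h(u,v))$. A problem is \emph{complete} if all total search problems reduce to it. It is conjectured that there are no complete problems (see~\cite{pudlak17}).

\begin{prop}\label{search}
If a total search problem $R_0$ is not complete, then for every incompressibility axiom $I$ of sufficiently high level, $\EA+I$ proves the totality of a total search problem that does not reduce to $R_0$.
\end{prop}

Take $R$ that does not reduce to $R_0$, and let $P(n)$ say that all instances of $R$ of length $n$ have solutions. Enumerate the pairs $(f,h)$ of clocked polynomial-time algorithms. We can decide whether a pair fails on a given instance. Each pair fails on infinitely many instances, since otherwise a finite table would repair it. So we can compute $g(a)\ge a$ such that each of the first $a$ pairs fails on some instance with length in $[a,g(a)]$.

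Apply Proposition~\ref{share}. Let $R_x$ coincide with $R$ on the instances $u$ with $\lambda(|u|)=x$, and let the empty string solve all other instances. The axiom $C(x)>c$ proves that $R_x$ is total. By part~(a) of that proposition, every pair fails for $R_x$. (End of proof.)

True universal axioms cannot enlarge the class of provably total computable functions. But consider the complexity $C'$ with an oracle for the halting problem, and assume that $\PA$ proves the analogue of~\eqref{optimal} for it. The axiom $C'(x)\ge m-d$ carries the same risk $2^{-d}$ and is allowed by the rules of~\cite{shen}.

\begin{prop}\label{total}
For every sound theory $T$ there is a constant $c$ such that for every $x$, the theory $\PA$ with the axiom $C'(x)>c$ proves the totality of a total computable function that infinitely often exceeds each computable function provably total in $T$.
\end{prop}

Let $f(n)$ be one plus the sum of the values at $n$ of all programs whose totality has a $T$-proof of length at most $n$. By soundness, $f$ is total. Repeat the proof of Proposition~\ref{share} with $g(a)=a$ and with $P(n)$ saying that the computation of $f(n)$ terminates. The machine $M$ checks $P(z)$ by running this computation, so a counterexample again prevents a stage from ending, and $\PA$ proves~\eqref{freeze}. The algorithm $D$ finds the least counterexample using the oracle. Therefore $\PA$ proves that $C'(\lambda(n))>c$ implies $P(n)$. The required function equals $f(n)$ if $\lambda(n)=x$, and $0$ otherwise. (End of proof.)

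\textbf{Question}: Suppose that $\Con_T(n)$ requires exponentially long $S$-proofs for \emph{all} large $n$. Does it follow that for most long $x$ the statements $\Con_{S+I_x}(n)$ require superpolynomial $S$-proofs for all large $n$? Our method does not give this. Note that if $S$ has polynomial-size proofs of $\Con_S(n)$, it also has polynomial-size proofs of $\bigvee_{x\in B}\Con_{S+I_x}(n)$ for every set $B$ of $2^{m-d}$ strings of length $m$, since refutations of all these $I_x$ combine into a contradiction in $S$. So a positive answer would provide easy disjunctions all of whose terms are hard.

\section{Acknowledgements}

The problem comes from Shen's note~\cite{shen} and its continuation~\cite{brstv}; the formulation in terms of finite consistency is Monroe's. The machine $M$ is a clock of the kind used in delayed diagonalization~\cite{ladner,schoening}. Betting that the first failure does not occur at a randomly chosen stage is the idea of the ``fireworks'' argument, presented in~\cite{rs}. A related phenomenon in computability theory was found by Bienvenu and Downey~\cite{bd}: almost every oracle speeds up the computation of some computable set.

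\end{document}
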